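# Order-optimal communication probabilities for constant step-size distributed methods with sparsified directed communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed gradient methods with sparsified communication, each node transmits at iteration $k$ independently with probability $p_k$. A silent node either uses the messages it hears (unidirectional rule) or discards them (bidirectional rule). We ask how few transmissions a sequence $\{p_k\}$ of a given shape needs to guarantee root mean square error $\epsilon$. For smooth strongly convex costs, a small constant step-size and small $\epsilon$, we prove matching upper and lower bounds for nonincreasing, concave, nondecreasing, capped and arbitrary sequences. The bounds are tight simultaneously in $\epsilon$, the step-size, the condition number $\kappa\ge2$, the spectral gap $\gamma$ and the number of nodes $n$. They hold on connected noncomplete graphs, with constants depending only on the smallest nonzero weight and the flatness of a Fiedler vector. With the best step-size, the optimum is of order $\sqrt\kappa/(\gamma\epsilon)$ transmissions per node. Geometrically growing probabilities attain it under the bidirectional rule, while all nonincreasing or concave sequences lose a factor $\log(1/\epsilon)$. Under additional conditions on the weights, the bounds extend to second order methods, with constants that also depend on $\kappa$.

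**Keywords:** Distributed optimization, Communication sparsification, Lower bounds

## 1 Introduction

Fodor, Jakovetić, Krejić, Krklec Jerinkić and Škrbić [1] consider versions of the distributed gradient method [2] in which nodes transmit at random. A version is specified by three choices: the shape of the sequence of transmission probabilities, the communication rule, and the use of Hessians. They compare ten versions experimentally, with one representative sequence for each shape, and leave the tuning of the sequence aside.

Such a comparison does not show whether a poor result is due to the shape or to its representative. We therefore ask: *how many transmissions does the best sequence of each shape need?*

Table 1 gives the answer. Let $\alpha$ be the step-size and $\mu$ the strong convexity modulus, and put

$$a=\alpha\mu,\qquad \ell=\log\frac1\epsilon,\qquad \rho=\frac{\sqrt\kappa\,a}{\gamma\epsilon},\qquad \sigma=\frac{a}{n\gamma\epsilon^2}. \tag{1}$$

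The parameter $\rho$ measures the drift of the network average caused by disagreement among the nodes. The parameter $\sigma$ measures the noise that one-way messages add to this average.

**Table 1** Order of $a$ times the least expected number of transmissions per node, under the conditions of Theorem 2.1

| Sequences $\{p_k\}$ | Bidirectional | Unidirectional |
|---|---|---|
| $p_k\equiv1$ | $\ell$ | $\ell$ |
| Constant, nonincreasing, or concave | $\sqrt\rho\,\ell$ | $\min\{1,\rho+\sigma\}\,\ell$ |
| Nondecreasing | $\sqrt\rho$ | $\rho+\log(1+\sigma)$ |
| Capped: $p_k\le1/2$ | $\rho$ | $\rho+\sigma$ (†) |
| Arbitrary | $\rho$ | $\rho$ |

Three consequences stand out.

1. The usual increasing choice $p_k=1-\delta^k$ is concave. For no $\delta$ is it better in order than the best constant probability. Geometric growth removes the factor $\ell$ under the bidirectional rule.
2. On a fixed network, with a step-size proportional to $\epsilon$, the best nondecreasing unidirectional sequence saves asymptotically exactly one half of the transmissions. The best nonincreasing one saves a vanishing fraction.
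3. If transmission probabilities cannot exceed $1/2$, using the extra messages raises the cost on a fixed network from order $\epsilon^{-1}$ to order $\epsilon^{-2}$.

Subsection 1.1 reviews earlier results. Subsections 2.1 and 2.2 describe the model and the methods, and Subsection 2.3 proves the bounds in Table 1. Section 3 treats the choice of step-size, exact asymptotic savings and second order methods. Section 4 concludes.

### 1.1 Related work

Probabilities approaching one geometrically are shown in [3, 4] to preserve linear convergence for methods in which idle nodes also skip computation. The corresponding result for the unidirectional rule is in [1]. Decreasing probabilities are analysed in [5] in a different regime, with stochastic gradients and diminishing step-sizes. These are upper bounds for particular sequences. Recent work [6] allocates a budget of consensus rounds over iterations by optimizing a convergence bound.

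The closest complexity results are those of Koloskova et al. [7]. For doubly stochastic mixing, their upper bound has the order $\sqrt\kappa/(\gamma\epsilon)$ up to logarithms. They also prove a lower bound in $\gamma$ and $\epsilon$ for a fixed mixing matrix. Lower bounds for local gradient steps with periodic averaging at a server appear in [8, 9], and our use of unequal Hessians to produce drift comes from this line of work. The lower bound proved here is tight jointly in $\kappa$ and $\gamma$, and it allows any probability sequence.

The excess variance due to matrices that are doubly stochastic only in expectation is quantified in [10] for i.i.d. matrices and diminishing step-sizes. Upper bounds for asymmetric link failures are given in [11]. We use an idea of Frasca and Hendrickx [12], who bound the movement of the average by the dissipated disagreement. Geometric growth of sampling effort is familiar from centralized methods [13].

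To our knowledge, no matching bounds over classes of probability sequences were previously known for the framework of [1]. Our lower bounds concern this framework only. Methods with repeated consensus steps [14] or control variates [15] have a better dependence on $\epsilon$.

## 2 Methods

### 2.1 Optimization and network models

The nodes minimize $\sum_{i=1}^nf_i$ over $\mathbb R^s$, where $s\ge2$. Let $x^*$ be the minimizer. For stacked vectors $x=(x_1,\dots,x_n)$, write

$$\langle x,y\rangle=\frac1n\sum_ix_i^Ty_i,\qquad \|x\|^2=\langle x,x\rangle,\qquad \bar x=\frac1n\sum_ix_i .$$

The Euclidean norm on $\mathbb R^s$ is $|\cdot|$, and $n\times n$ matrices act blockwise. Put $\nabla F(x)=(\nabla f_i(x_i))_i$ and $g=(\nabla f_i(x^*))_i$.

The class $\mathcal P$ consists of all problems such that:

- each $f_i$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$;
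- $\|g\|\le\mu$;
- all nodes start from one point, at distance at most one from $x^*$.

Let $W$ be a symmetric doubly stochastic matrix with positive diagonal, and let $G$ be the graph of its nonzero off-diagonal entries. Put $\Lambda=I-W$, $\gamma=1-\lambda_2(W)$ and $\kappa=L/\mu$, where $\lambda_2$ is the second largest eigenvalue.

**Assumption 2.1.** *For some $\omega>0$:*

*(a) The graph $G$ is connected and not complete, and all nonzero entries of $W$ are at least $\omega$.*

*(b) There is $v\in\mathbb R^n$ with $\Lambda v=\gamma v$, $\|v\|=1$ and $\max_i|v_i|\le1/\omega$.*

*(c) $\kappa\ge2$ and $\alpha L\le\omega/2$.*

Every connected noncomplete network satisfies (a) and (b) for some $\omega$. For the circulant graphs and grids used in [1], with equal edge weights, $v$ is a cosine with $\max_i|v_i|\le\sqrt2$. There $\omega$ can be taken independent of $n$.

Eigenvalue interlacing, applied to two nonadjacent nodes, gives $\gamma\le1-\omega$. Together with Gershgorin's theorem and (c), this yields

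$$\|\Lambda\|\le2-\omega,\qquad \gamma+a\le1,\qquad \kappa a\le\tfrac12,\qquad a\le\tfrac14. \tag{2}$$

### 2.2 Algorithmic framework

A *schedule* is a deterministic sequence $p_0,\dots,p_{K-1}\in[0,1]$ of any length $K$. Let $z_i^k$ be independent Bernoulli variables with mean $p_k$. The update of [1] is

$$x_i^{k+1}=x_i^k-(M_i^k)^{-1}\big[\alpha\nabla f_i(x_i^k)+(\Lambda_kx^k)_i\big],\qquad (\Lambda_kx)_i=\sum_jW_{ij}\xi_{ij}^k(x_i-x_j). \tag{3}$$

The bidirectional rule (B) has $\xi_{ij}^k=z_i^kz_j^k$, and the unidirectional rule (U) has $\xi_{ij}^k=z_j^k$. Thus $E\Lambda_k=q_k\Lambda$, where $q_k=p_k^2$ under B and $q_k=p_k$ under U. Until Subsection 3.3 we consider first order methods, $M_i^k=I$.

Let $e_i^k=x_i^k-x^*$. A schedule is *accurate* if $E\|e^K\|^2\le\epsilon^2$ for every problem in $\mathcal P$. Its *cost* is the expected number of transmissions per node,

$$P=\sum_{k<K}p_k .$$

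### 2.3 Convergence analysis

**Theorem 2.1.** *Let Assumption 2.1 hold. There are positive constants $c_0,c,C$, depending only on $\omega$, such that the following holds for $0<\epsilon\le c_0\kappa^{-2}$. Choose a rule and a class of sequences in Table 1, and let $\Theta$ be the corresponding entry.*

*(a) Every accurate schedule in the class has $P\ge c\Theta/a$ and $K\ge c\ell/a$. Such a schedule can exist only if $\rho\le C$ and, for the entry (†), $\sigma\le C$.*

*(b) If $\rho\le c$ and, for the entry (†), $\sigma\le c$, then the class contains an accurate schedule with $P\le C\Theta/a$ and $K\le C\ell/a$.*

The conditions in (b) are therefore necessary up to constants. The least order of transmissions is attained together with the least order of iterations.

The proof uses a one-step estimate, two lower bounds and one upper bound. Below, $c$ and $C$ depend only on $\omega$ and may change from line to line. The constant $c_0<1$ is chosen last and sufficiently small. The hypotheses of the theorem remain in force throughout.

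**Lemma 2.2.** *For every fixed $x$,*

$$E\|(I-\Lambda_k)x\|^2\le\|x\|^2-\omega q_k\langle x,\Lambda x\rangle. \tag{4}$$

*The average $\overline{\Lambda_kx}$ is zero under B. Under U it has mean zero, and*

$$E\big|\overline{\Lambda_kx}\big|^2=\frac{p_k(1-p_k)}n\|\Lambda x\|^2. \tag{5}$$

*Proof.* Under B, $\Lambda_k$ is a symmetric Laplacian with $0\preceq\Lambda_k\preceq\Lambda$. Its column sums vanish and $(I-\Lambda_k)^2\preceq I-\omega\Lambda_k$, which proves both claims.

Under U, with $p=p_k$, the left side of (4) equals

$$\|(I-p\Lambda)x\|^2+\frac{p(1-p)}n\sum_{i\ne j}W_{ij}^2|x_i-x_j|^2 .$$

Since $2W_{ij}\le\|\Lambda\|$ for $i\neq j$, this is at most $\|x\|^2-p(2-\|\Lambda\|)\langle x,\Lambda x\rangle$. Finally, symmetry of $W$ gives $\overline{\Lambda_kx}=-\frac1n\sum_j(z_j^k-p)(\Lambda x)_j$, and (5) follows. □

The lower bounds use problems in one or two variables. Each remaining coordinate has cost $\mu x^2/2$ and starts at zero. The problem $f_i(x)=\mu x^2/2$ with $x_i^0=1$ shows that every accurate schedule satisfies

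$$(1-a)^K\le\epsilon,\qquad\text{and hence}\qquad K\ge\frac{\ell}{2a}. \tag{6}$$

A *window* is a set of $J=\lceil1/a\rceil$ consecutive iterations. The next lemma shows that every late window must contain many transmissions. A final burst of averaging cannot replace them, because earlier disagreement has already displaced the average.

**Lemma 2.3.** *For an accurate schedule, the window $\mathcal J$ starting at $K-T$, where $J\le T\le K$, satisfies*

$$\gamma\sum_{k\in\mathcal J}q_k\ge\frac{c\sqrt\kappa}{\epsilon}\Big(1-\frac{5a}4\Big)^T-3\kappa. \tag{7}$$

*Proof.* Put $\beta=\omega/4$, start at zero, and take

$$f_i(x)=\frac\mu2\,x^T\begin{pmatrix}5/4&-\beta\sqrt\kappa\,v_i\\-\beta\sqrt\kappa\,v_i&3\kappa/4\end{pmatrix}x-\mu v_ix_{(2)},$$

where $x_{(1)},x_{(2)}$ are the coordinates. Since $\beta^2v_i^2\le1/16$ and $\kappa\ge2$, the displayed matrix lies between $I$ and $\kappa I$. As $\bar v=0$, we have $x^*=0$ and $\|g\|=\mu$. The problem belongs to $\mathcal P$.

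Define $y^k=\beta\sqrt\kappa\,Ex_{(1)}^k$ and $w^k=Ex_{(2)}^k$ in $\mathbb R^n$. With $\odot$ denoting the entrywise product,

$$\begin{aligned}y^{k+1}&=\big((1-\tfrac54a)I-q_k\Lambda\big)y^k+a\beta^2\kappa\,v\odot w^k,\\ w^{k+1}&=\big((1-\tfrac34\kappa a)I-q_k\Lambda\big)w^k+a\,v\odot(\mathbf 1+y^k).\end{aligned} \tag{8}$$

Both matrices are entrywise nonnegative, because $\kappa a\le W_{ii}$. Let $y_*$ and $w_*$ be the maxima of $|y_i^k|$ and $|w_i^k|$ over all $i$ and $k\le K$. Then

$$\tfrac54y_*\le\beta^2\kappa w_*/\omega,\qquad \tfrac34\kappa w_*\le(1+y_*)/\omega. \tag{9}$$

Hence $y_*\le(1+y_*)/15$, and every entry of $\mathbf 1+y^k$ is at least $1/2$.

Put $t_k=\langle v,w^k\rangle$, so that $t_0=0$. The second line of (8) gives

$$t_{k+1}\ge(1-\tau_k)t_k+\frac a4,\qquad 0\le\tau_k\le\min\{1,\kappa a+\gamma q_k\}, \tag{10}$$

with $\tau_k=\frac34\kappa a+\gamma q_k$. Averaging the first line gives $\bar y^{k+1}=(1-\frac54a)\bar y^k+a\beta^2\kappa t_k$. Accuracy implies $\bar y^K\le\beta\sqrt\kappa\,\epsilon$, so

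$$\epsilon\ge c\,a\sqrt\kappa\sum_{k<K}\big(1-\tfrac54a\big)^{K-k}t_k. \tag{11}$$

The rest of the proof uses only (2), (10) and (11). Let $h=a\sum_{k\in\mathcal J}t_k$. Since $t_k\ge a/4$ for $k\ge1$, we have $h\ge a/8$. Set $\phi_k=\min\{t_k,4h\}$. By (10),

$$\phi_{k+1}-\phi_k\ge-4h\tau_k+\tfrac a4\,1_{\{t_k\le2h\}} .$$

At most $1/(2a)$ indices in $\mathcal J$ have $t_k>2h$, so at least $1/(2a)$ do not. Summing over $\mathcal J$ gives $4h\ge\frac18-4h\sum_{\mathcal J}\tau_k$. As $aJ\le2$, it follows that

$$\gamma\sum_{\mathcal J}q_k\ge\frac1{32h}-3\kappa .$$

By (11), $h\le C\epsilon\kappa^{-1/2}(1-\frac54a)^{-T}$. This proves (7). □

The noise bound follows two steps. A random transmission turns a slowly varying disagreement into a local irregularity, and a later transmission transfers that irregularity to the average.

**Lemma 2.4.** *Consider an accurate schedule under U and an integer $T\ge0$ with $(1-a)^{2T}\ge\epsilon$. Then $K-T\ge3J$. If $\eta\in(0,1)$ and $p_k\le1-\eta$ on $\mathcal J=\{K-T-3J,\dots,K-T-1\}$, then*

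$$a\sum_{k\in\mathcal J}p_k\ge c\,\eta^2\sigma(1-a)^{2T}. \tag{12}$$

*Proof.* By (6), $(1-a)^{K-T}\le\sqrt\epsilon$, which gives the first claim. Split $\mathcal J$ into consecutive windows $\mathcal J_0,\mathcal J_1,\mathcal J_2$. Since $1-\frac54a\ge(1-a)^{3/2}$, Lemma 2.3 gives

$$\gamma\sum_{\mathcal J_i}p_k\ge c\sqrt\kappa\,\epsilon^{-1/4}-3\kappa\ge1,\qquad i=0,1,2. \tag{13}$$

We use the following observation twice. Suppose that nonnegative numbers satisfy

$$y_{k+1}\ge(1-a)^2(1-\pi_k)_+\,y_k+h_k$$

on two or three consecutive windows, and that $\sum\pi_k\ge1$ over the last one. Then

$$\sum\pi_ky_k\ge c\,{\sum}'h_j, \tag{14}$$

where the first sum covers all these windows and the second omits the last. To see this, unroll the recursion to get $y_k\ge c\sum_{j<k}h_j\prod_{j<l<k}(1-\pi_l)_+$. For each $j$ before the last window, telescoping gives $\sum_{k>j}\pi_k\prod_{j<l<k}(1-\pi_l)_+\ge1-e^{-1}$.

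Now take $f_i(x)=\frac\mu2(x-v_i)^2$ and start at $x^*=0$. Then $Ex^k=m_kv$, where $m_0=0$ and $m_{k+1}=(1-a-\gamma p_k)m_k+a$. Applying (14) with $\pi_k=2\gamma p_k$ gives

$$\gamma\sum_{\mathcal J_0\cup\mathcal J_1}p_km_k\ge c. \tag{15}$$

The fluctuation $\tilde x^k=x^k-Ex^k$ satisfies

$$\tilde x^{k+1}=\big((1-a)I-p_k\Lambda\big)\tilde x^k+\sum_j(z_j^k-p_k)\psi^j,\qquad \psi_i^j=W_{ij}(x_j^k-x_i^k).$$

The vector $\psi^j$ is supported on the neighbors of $j$ and vanishes at $j$. The edges at $j$ alone therefore give $\langle\psi^j,\Lambda\psi^j\rangle\ge\omega\|\psi^j\|^2$, so $\|\Lambda\psi^j\|\ge\omega\|\psi^j\|$. Also, by Jensen's inequality,

$$E\sum_j\|\psi^j\|^2\ge2\omega E\langle x^k,\Lambda x^k\rangle\ge2\omega\gamma m_k^2 .$$

Let $V_k=E\|\Lambda\tilde x^k\|^2$. Using independence, $\|\Lambda\|\le2$, and $(1-a-2p_k)_+^2\ge(1-a)^2(1-8p_k)_+$, we obtain for $k\in\mathcal J$

$$V_{k+1}\ge(1-a)^2(1-8p_k)_+V_k+2\omega^3\eta\gamma\,p_km_k^2 .$$

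Apply (14) with $\pi_k=8p_k$, followed by the Cauchy–Schwarz inequality and (15):

$$\sum_{\mathcal J}p_kV_k\ge c\eta\gamma\sum_{\mathcal J_0\cup\mathcal J_1}p_km_k^2\ge\frac{c\eta}{\gamma\sum_{\mathcal J}p_k}.$$

Finally, $\bar x^{k+1}=(1-a)\bar x^k-\overline{\Lambda_kx^k}$, and the last terms are martingale differences. By (5),

$$\epsilon^2\ge E|\bar x^K|^2\ge(1-a)^{2T+6J}\,\frac\eta n\sum_{\mathcal J}p_kV_k .$$

The last two displays give (12). □

For the upper bound, associate with a schedule the sequence

$$b_0=0,\qquad b_{k+1}=(1+a)\big[(1-\tfrac12\omega\gamma q_k)b_k+a\big]. \tag{16}$$

Put $\nu=0$ if the rule is B or if all $p_k\in\{0,1\}$, and $\nu=1$ otherwise.

**Lemma 2.5.** *There is $C_1=C_1(\omega)\ge1$ with the following property. Let $r_{\max}=1/(128C_1\kappa^2)$, and suppose that $\max\{a,b_k\}\le r_k\le r_{\max}$ and $r_{k+1}\ge(1-a/4)r_k$ for all $k$. Then, for every problem in $\mathcal P$,*

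$$E\|e^k\|^2\le S_k^2:=2(1-a/2)^k+64C_1\varphi_k,\qquad \varphi_k=\kappa r_k^2+\nu r_k/n. \tag{17}$$

*Proof.* Let $u_i^k=e_i^k-\bar e^k$, and define

$$X_k=E|\bar e^k|^2,\qquad U_k^2=E\|u^k\|^2,\qquad Q_k=\omega q_kE\langle u^k,\Lambda u^k\rangle\ge\omega\gamma q_kU_k^2 .$$

Write $\nabla F(x^k)=g+He^k$, where $H$ is block diagonal, symmetric, determined by $x^k$, and satisfies $\mu I\preceq H\preceq LI$. Omitting the index $k$,

$$2\bar e^T\overline{He}=\langle e-u,H(e-u)\rangle+\langle e,He\rangle-\langle u,Hu\rangle,\qquad |\overline{He}|^2\le L\langle e,He\rangle .$$

The first two inner products are at least $\mu|\bar e|^2$. Since $\bar e^{k+1}=\bar e-\alpha\overline{He}-\overline{\Lambda_ku}$, Lemma 2.2 gives

$$X_{k+1}\le(1-2a+\kappa a^2)X_k+\kappa aU_k^2+\frac{2\nu}{\omega n}Q_k. \tag{18}$$

The last term can be omitted at iterations with $p_k=1$.

Put $A_k=2(1+\kappa S_k)$, $\lambda=4\nu/(\omega n)$ and $Z_k=X_k+\lambda U_k^2$. Since $\varphi_k\le2r_k$, the hypotheses imply

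$$64C_1\kappa^2\varphi_k\le1,\qquad C_1A_k^2\varphi_k\le\tfrac14S_k^2,\qquad S_{k+1}^2\ge(1-\tfrac a2)S_k^2,\qquad A_k\le(1+a)A_{k+1}. \tag{19}$$

We prove by induction that

$$U_k\le A_kb_k,\qquad Z_k\le S_k^2/2. \tag{20}$$

This holds at $k=0$. It implies (17) at index $k$, because $U_k^2\le A_k^2\varphi_k\le S_k^2/4$.

Assume (20) at $k$. The root mean square of $\alpha\|\nabla F(x^k)\|$ is then at most $a(1+\kappa S_k)=aA_k/2$. By (4) and (18),

$$U_{k+1}\le(U_k^2-Q_k)^{1/2}+aA_k,\qquad X_{k+1}\le(1-a)X_k+C_2a\kappa A_k^2r_k^2+\lambda Q_k, \tag{21}$$

with $C_2=1$. The first inequality gives

$$U_{k+1}\le(1-\tfrac12\omega\gamma q_k)U_k+aA_k\le A_{k+1}b_{k+1}.$$

Squaring it also gives $Q_k+U_{k+1}^2\le U_k^2+3aA_k^2r_k$. Take $C_1=C_2+12/\omega$. Then, by (19) and (21),

$$Z_{k+1}\le(1-a)Z_k+C_1aA_k^2\varphi_k\le\tfrac12(1-\tfrac a2)S_k^2\le\tfrac12S_{k+1}^2 .\qquad□$$

*Proof of Theorem 2.1.* **Part (a).** Inequality (6) proves the bound on $K$ and the first row, and gives $K\ge6J$. By Lemma 2.3, every window $\mathcal J$ within the last $3J$ iterations satisfies

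$$\sum_{\mathcal J}q_k\ge\frac{c\rho}a,\qquad\text{and hence}\qquad \max_{\mathcal J}q_k\ge c\rho. \tag{22}$$

Thus $\rho\le C$, and $aP\ge c\rho$ in every class. For (†), Lemma 2.4 with $T=0$ and $\eta=1/2$ gives both $aP\ge c\sigma$ and $\sigma\le C$. This settles the last two rows.

For the second row, let $p^*$ be the largest of the last $3J$ probabilities. A nonincreasing schedule has $P\ge(K-3J)p^*$, and a concave one has $P\ge(K-1)p^*/2$. In both cases,

$$P\ge Kp^*/4\ge c\,\ell p^*/a. \tag{23}$$

By (22), $p^*\ge c\sqrt\rho$ under B and $p^*\ge c\rho$ under U. Under U, either $p^*>1/2$ or Lemma 2.4 gives $p^*\ge c\sigma$. The second row follows.

Now let the schedule be nondecreasing. Under B, apply (22) to the window starting at $K-2J$. Each of the last $J$ probabilities is then at least $c\sqrt\rho$, as required.

Under U, let $T\le2P$ be the number of probabilities above $1/2$. If $(1-a)^{2T}<\epsilon$, then $aP\ge\ell/8\ge c\log(1+\sigma)$, because $\sigma\le\rho/\epsilon\le C/\epsilon$. Otherwise Lemma 2.4 gives $aPe^{8aP}\ge c\sigma$, so $e^{9aP}\ge1+c\sigma$. In either case $aP\ge c\log(1+\sigma)$.

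**Part (b).** Set $K=\lceil8\ell/a\rceil$, $c_1=1/(256C_1)$, and

$$r_{\min}=\frac{6a}{\omega\gamma},\qquad r_B=\frac{c_1\epsilon}{\sqrt\kappa},\qquad r_U=\min\{r_B,c_1n\epsilon^2\}.$$

Then $r_{\min}\ge6a$, $r_B\le r_{\max}$, and

$$\frac{r_{\min}}{r_B}=\frac{6\rho}{\omega c_1}\le\frac14,\qquad \frac{r_{\min}}{r_U}=\frac{6\max\{\rho,\sigma\}}{\omega c_1}, \tag{24}$$

where we used that $\rho$ is small. For $r\in[r_{\min},r_B]$, consider the constant sequence $r_k=r$ and the geometric sequence

$$r_k=\min\{r_{\max},\ r(1-a/4)^{k-K}\},\qquad 0\le k\le K. \tag{25}$$

For either sequence, if $b_k\le r_k$ and $q_k\ge r_{\min}/r_k$, then

$$b_{k+1}\le(1+a)(r_k-2a)\le r_k-a\le r_{k+1}. \tag{26}$$

By Lemma 2.5, a schedule with $b_k\le r_k$ for all $k$ is accurate if $\nu=0$ or $r\le r_U$. Also $r/r_{\max}\le\epsilon\kappa^{3/2}\le\epsilon^{1/4}$, so (25) satisfies

$$\sum_{k<K}\frac r{r_k}\le\sum_{k<K}\sqrt{\frac r{r_k}}\le K\epsilon^{1/8}+\frac8a\le\frac Ca. \tag{27}$$

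*First and second rows.* The schedule $p_k\equiv1$ is accurate, by taking $r_k\equiv r_B$. Under B, so is $q_k\equiv r_{\min}/r_B$. Under U, use $p_k\equiv\min\{1,r_{\min}/r_U\}$. The costs follow from (24).

*Third row.* Use (25) and $q_k=r_{\min}/r_k$. Take $r=r_B$ under B, and $r=r_U$ under U if $r_U\ge r_{\min}$. By (27), $aP\le C\sqrt\rho$ and $aP\le C(\rho+\sigma)$, respectively. In the latter case $\sigma\le C$, so this is the required order. If $\sigma$ is small, this schedule has $p_k\le1/2$ and also proves (†).

It remains to treat U when $r_U<r_{\min}$, in which case $\sigma\ge c$. Take $r=r_{\min}$ in (25), and append $T$ iterations with $p_k=1$ and $r_k=r$. The first $K$ iterations cost at most $C/a$ and give $X_K\le\epsilon^2(1+C\sigma)$. For $k\ge K$, (19) gives $A_k\le6$, so $U_k\le6r$. Using (18) without its last term,

$$E\|e^{K+T}\|^2\le e^{-(2-\kappa a)aT}\epsilon^2(1+C\sigma)+72C_1\kappa r^2 .$$

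The last term is at most $\epsilon^2/2$. Choose the least $T$ for which the first is also at most $\epsilon^2/2$. Then $T\le C\ell/a$, and

$$aP\le C+\frac{\log(1+\sigma)}{2-\kappa a}. \tag{28}$$

Since $\sigma\ge c$, this is $O(\log(1+\sigma))$.

*Remaining entries.* Use (25) with $r=r_B$. Put $p_k=0$ if $b_k\le r_k/2$. Otherwise put $p_k=1$ for the last row, and $p_k=1/2$ for the capped class under B. These schedules are deterministic and have $\nu=0$.

When $p_k=0$, we have $b_{k+1}\le(1+a)(r_k/2+a)\le r_k-a$. When $p_k>0$, (24) shows that (26) applies. Hence $b_k\le r_k$ throughout, and the schedule is accurate. Since $(1+a)/(1-a/4)\le1+2a$, (16) gives

$$\frac{b_{k+1}}{r_{k+1}}\le\frac{b_k}{r_k}-\frac{\omega\gamma q_k}4+\frac{4a}{r_k}.$$

Summing and using (27), we obtain $P\le2\sum q_k\le C/(\gamma r_B)\le C\rho/a$. □

## 3 Results and Discussion

### 3.1 Analysis of the choice of step-size

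At a given step-size, neither rule is always better. For nondecreasing schedules, Table 1 favors U when $\rho\ll1$ and $\sigma\ll\sqrt\rho$, and B when $\sigma\gg\sqrt\rho$. The crossover is at

$$\epsilon\asymp\Big(\frac{\alpha\mu}{\sqrt\kappa\,n^2\gamma}\Big)^{1/3}.$$

Tuning the step-size removes the advantage of U.

**Corollary 3.1.** *In the setting of Theorem 2.1, let $\alpha$ range over $(0,\omega/(2L)]$, and put $\chi=1/(n\sqrt\kappa\,\epsilon)$. Up to factors depending only on $\omega$, the least cost is $\sqrt\kappa/(\gamma\epsilon)$ times the entry in Table 2.*

**Table 2** Cost relative to $\sqrt\kappa/(\gamma\epsilon)$ with the best constant step-size

| Sequences $\{p_k\}$ | Bidirectional | Unidirectional |
|---|---|---|
| $p_k\equiv1$, constant, nonincreasing, or concave | $\ell$ | $\ell$ |
| Nondecreasing | $1$ | $\log(2+\chi)$ |
| Capped | $1$ | $1+\chi$ |
| Arbitrary | $1$ | $1$ |

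*Proof.* We have $1/a=\sqrt\kappa/(\gamma\epsilon\rho)$ and $\sigma=\rho\chi$. Each ratio $\Theta/\rho$ is nonincreasing in $\rho$, and accuracy requires $\rho\le C$. This gives the lower bounds. For the upper bounds, take $\rho=c$, or $\rho=c/(1+\chi)$ for (†). □

Thus, for nondecreasing or capped schedules, listening while silent costs more than a constant factor exactly when $\epsilon\ll1/(n\sqrt\kappa)$.

### 3.2 Analysis of the effects of communication sparsification

When $\rho$ is fixed, the relative savings have exact limits.

**Theorem 3.2.** *Fix $W,\mu,L$ as in Assumption 2.1, and fix $\rho>0$ small enough for Theorem 2.1(b). Let $\epsilon\to0$, with $\alpha$ determined by (1). The least cost with $p_k\equiv1$ is $(1+o(1))\ell/a$. The ratio of the least cost in a class to this quantity tends to*

*(a) $1$ for nonincreasing schedules under U;*

*(b) $1/2$ for nondecreasing schedules under U;*

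*(c) $0$ for nondecreasing schedules under B.*

*Proof.* Here $a\to0$ and $\log\sigma=\ell+O(1)$. By (6), $K\ge(1-o(1))\ell/a$.

With $p_k\equiv1$, the update is a $(1-a)$-contraction. Letting $k\to\infty$ in Lemma 2.5 with $r_k\equiv r_B$ shows that its fixed point is within $\epsilon/2$ of $x^*$. Thus $\lceil a^{-1}\log(4/\epsilon)\rceil$ iterations suffice, which proves the first claim.

Fix $\eta\in(0,1)$. For (a), Lemma 2.4 with $T=0$ forces $p_{K-3J}>1-\eta$ once $\epsilon$ is small. Hence $P\ge(1-\eta)(K-3J)$. The schedule $p_k\equiv1$ supplies the upper bound.

For (b), let $T$ count the probabilities above $1-\eta$. Either $(1-a)^{2T}<\epsilon$, or Lemma 2.4 gives $(1-a)^{2T}\le C/(\eta^2\sigma)$. In both cases,

$$P\ge(1-\eta)T\ge(1-\eta-o(1))\frac{\ell}{2a}.$$

The upper bound is (28). Letting $\eta\to0$ completes (a) and (b). Part (c) follows from Theorem 2.1(b). □

The fastest method in the experiments of [1] uses $p_k=1/(k+1)$. In the setting of Theorem 2.1, this sequence is never accurate for small $\epsilon$: its last window has $\sum q_k\le1$, contrary to (22). Its observed speed therefore does not extend to a guarantee over $\mathcal P$.

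One may also count only the messages that are used, which replaces $P$ by $\sum q_k$. Then $\sqrt\rho$ becomes $\rho$ in Table 1. The lower bounds follow from (22), (23) and $\sum p_k^2\ge P^2/K$, and the same schedules give the upper bounds. With this count, B is never worse than U in order, which is consistent with the preference for B reported in [1].

### 3.3 Analysis of second order methods

The second order methods of [1] use $M_i^k=\alpha\nabla^2f_i(x_i^k)+(1-W_{ii})I$.

**Proposition 3.3.** *In addition to Assumption 2.1, suppose that $1-W_{ii}=d$ for all $i$ and that $\|\Lambda\|\le(2-\omega)d$. Then Theorem 2.1 holds for the second order methods, with constants depending on $\omega$ and $\kappa$.*

The spectral condition keeps the graph away from being bipartite. Both conditions hold for the circulant graphs of [1] with equal edge weights.

*Proof.* Divide $\alpha,a,\gamma,\Lambda,\Lambda_k$ by $d+a\in[\omega,1]$, and mark the results with a prime. This leaves $\rho$ and $\sigma$ unchanged. Interlacing gives $\gamma\le d$, so the primed data satisfy (2), and their edge weights are at least $\omega$. Lemma 2.2 therefore applies to them. We check the other lemmas for the primed data.

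For the problem in Lemma 2.3, equations (8) become

$$\begin{aligned}(d+\tfrac54a)y^{k+1}&=(dI-q_k\Lambda)y^k+a\beta^2\kappa\,v\odot w^{k+1},\\ (d+\tfrac34\kappa a)w^{k+1}&=(dI-q_k\Lambda)w^k+a\,v\odot(\mathbf 1+y^{k+1}).\end{aligned}$$

The matrix $dI-q_k\Lambda$ is nonnegative with row sums $d$, so (9) still holds. Taking the same inner products gives (10) and (11) for the primed data, with $\tau_k=(\frac34\kappa a+\gamma q_k)/(d+\frac34\kappa a)$. Lemma 2.3 follows.

The problems used in (6) and Lemma 2.4 have Hessian $\mu I$. On them the method is exactly the primed first order method, so those proofs are unchanged.

For a general problem, $(M_i^k)^{-1}=(I-R_i^k)/(d+a)$ with $0\preceq R_i^k\preceq\kappa a'I$. The update is the primed first order update plus

$$\Delta^k=R^k\big(\Lambda_k'u^k+\alpha'\nabla F(x^k)\big).$$

Under the induction hypothesis (20), inequality (4) gives

$$(E\|\Delta^k\|^2)^{1/2}\le\kappa a'(2U_k+a'A_k)\le3\kappa a'A_kr_k\le a'A_k/2 .$$

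The first inequality in (21) is therefore preserved. The second follows with $C_2=2+45\kappa$ from (18) and

$$|y+\bar\Delta^k|^2\le(1+a'/4)|y|^2+(1+4/a')|\bar\Delta^k|^2 .$$

This proves Lemma 2.5 with a larger $C_1$. The proof of Theorem 2.1 now applies. In the appended phase with $p_k=1$, use (21) without the term $\lambda Q_k$ in place of (18). This replaces the denominator in (28) by one. □

## 4 Conclusions

For the constant step-size framework of [1], we determined the order of the least number of transmissions for each class of probability sequences in Table 1, under both communication rules. Disagreement creates a drift that every schedule must control. One-way messages add a noise that limits monotone and capped schedules. With a tuned step-size, geometrically growing probabilities under the bidirectional rule are order-optimal among all sequences. On the networks of Proposition 3.3, Hessians do not change these orders for fixed $\kappa$.

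The results are worst-case transmission counts, with unoptimized constants, and do not predict execution times on particular data. Probabilities that depend on the node or on the iterates remain to be studied.

## References

1. L. Fodor, D. Jakovetić, N. Krejić, N. Krklec Jerinkić, S. Škrbić, Performance evaluation and analysis of distributed multi-agent optimization algorithms with sparsified directed communication. EURASIP J. Adv. Signal Process. (2021)
2. A. Nedić, A. Ozdaglar, Distributed subgradient methods for multi-agent optimization. IEEE Trans. Autom. Control **54**(1), 48–61 (2009)
3. D. Jakovetić, D. Bajović, N. Krejić, N. Krklec Jerinkić, Distributed gradient methods with variable number of working nodes. IEEE Trans. Signal Process. **64**(15), 4080–4095 (2016)
4. N. Krklec Jerinkić, D. Jakovetić, N. Krejić, D. Bajović, Distributed second-order methods with increasing number of working nodes. IEEE Trans. Autom. Control **65**(2), 846–853 (2020)
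5. A. K. Sahu, D. Jakovetić, D. Bajović, S. Kar, Communication-efficient distributed strongly convex stochastic optimization: non-asymptotic rates. arXiv:1809.02920 (2018)
6. S. Ren, N. Michelusi, E. G. Larsson, Budget-constrained multi-consensus decentralized gradient descent. arXiv:2610.08508 (2026)
7. A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. U. Stich, A unified theory of decentralized SGD with changing topology and local updates, in *International Conference on Machine Learning* (2020)
8. S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich, A. T. Suresh, SCAFFOLD: stochastic controlled averaging for federated learning, in *International Conference on Machine Learning* (2020)
9. B. Woodworth, K. K. Patel, N. Srebro, Minibatch vs local SGD for heterogeneous distributed learning, in *Advances in Neural Information Processing Systems* (2020)
10. G. Morral, P. Bianchi, G. Fort, Success and failure of adaptation-diffusion algorithms for consensus in multi-agent networks. arXiv:1410.6956 (2014)
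11. E. G. Larsson, N. Michelusi, Unified analysis of decentralized gradient descent: a contraction mapping framework. arXiv:2503.14353 (2025)
12. P. Frasca, J. M. Hendrickx, On the mean square error of randomized averaging algorithms. Automatica **49**(8), 2496–2501 (2013)
13. M. P. Friedlander, M. Schmidt, Hybrid deterministic-stochastic methods for data fitting. SIAM J. Sci. Comput. **34**(3), A1380–A1405 (2012)
14. A. S. Berahas, R. Bollapragada, N. S. Keskar, E. Wei, Balancing communication and computation in distributed optimization. IEEE Trans. Autom. Control **64**(8), 3141–3155 (2019)
15. K. Mishchenko, G. Malinovsky, S. U. Stich, P. Richtárik, ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!, in *International Conference on Machine Learning* (2022)
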